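# The Minimal Subsidy of Symmetric-Fee Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

SpanPM, the local-curvature market maker of Chen et al. (2026a), covers the Bregman exposure of every trade, overcharges by a bounded factor, and incorporates information, provided that trades are capped. We ask how much seed capital these guarantees require when both the cost function and the fee may be redesigned. We answer for all *symmetric* fees, which are equal for buying and selling a bundle. With $d$ outcomes, SpanPM's calibration at stability level $\kappa$ needs a subsidy of exactly $(H_d-1)/\kappa$, where $H_d$ is the harmonic number. The optimal cost function is unique, and it is an exponential race rather than softmax. If any finite overcharge is tolerated, a cap remains unavoidable. The infimum of the subsidy per unit of cap is then the expected maximum of $d$ independent waiting times of an M/D/1 queue at load $1/2$, minus $1/2$. The constant $A^\star$ solving $e^A=1+2A$, which enters SpanPM as a sufficient condition, is the tail exponent of this queue and limits every symmetric market with bounded overcharge. We also determine the full trade-off between subsidy, cap and overcharge, up to an additive error independent of $d$.

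## 1 Introduction

A prediction market pays for information with a subsidy, the amount its market maker may lose (Hanson, 2003). A cost-function market maker charges the quoted value of a trade plus a Bregman fee (Abernethy et al., 2013). Smooth Quadratic Prediction Markets (SQPM) replace that fee by a global quadratic (Nueve and Waggoner, 2025), which can overcharge by an unbounded factor. The FixedEnv and SpanPM fees of Chen et al. (2026a) bound the overcharge by using local curvature. In return, they need a cost function whose curvature changes at a relative rate of at most $\kappa$, and a cap $\tau\le A^\star/\kappa$ on the payoff spread of a trade.

**Calibration has to be paid for.** Flattening the cost function lowers $\kappa$. This permits larger trades and tighter fees, but it raises the subsidy. The existing analysis gives only sufficient conditions, and it instantiates them with softmax. It does not say whether another cost is cheaper, or whether a better fee could enlarge the cap or remove it.

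All three fees above satisfy $\mathrm{Fee}(q,-r)=\mathrm{Fee}(q,r)$. Equivalently, the displayed price is the midpoint of bid and ask for every bundle. The Bregman fee generally lacks this symmetry. We show that symmetry and bounded overcharge are what create the trade-off, and we compute the trade-off over all symmetric fees, quadratic or not.

Our contributions are:

- We prove that the expected maximum under exponential noise is curvature stable with the best possible constant (Theorem 1). It keeps SpanPM's quadratic price discovery (Proposition 1).
- We characterize all outcome-wise budgets compatible with SpanPM's calibration. The least subsidy is $(H_d-1)/\kappa$, and only this cost attains it (Theorem 2).
- We find the exact infimum of the subsidy needed to support a cap $\tau$ with bounded overcharge (Theorem 3). For two outcomes it is $17\tau/48$.
- We determine the least subsidy at every cap and overcharge tolerance to within $2\tau$ (Theorem 4).

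## 2 Preliminaries

**Markets and cost functions.** There are $d\ge2$ outcomes, and a bundle $r\in\mathbb R^d$ pays $r_i$ in outcome $i$. Its spread is $s(r)=\max_ir_i-\min_ir_i$. A *cost function* is a convex, differentiable, nondecreasing $C:\mathbb R^d\to\mathbb R$ with $C(q+\alpha\mathbf 1)=C(q)+\alpha$. The price at state $q$ is $p_q=\nabla C(q)$. A trade $r$ moves the state to $q+r$. Its Bregman exposure and payment are

$$D(q,r)=C(q+r)-C(q)-\langle p_q,r\rangle,\qquad \mathrm{Pay}(q,r)=\langle p_q,r\rangle+\mathrm{Fee}(q,r).$$

We write $e_i$ for the basis vectors, $H_n=\sum_{k\le n}1/k$, and $C\ge\max$ when $C(q)\ge\max_iq_i$ for all $q$.

**Definition 1 (Symmetric-fee market).** A *$(\tau,\bar\rho)$-market* consists of a cost function, an initial state $q_0$ and a fee. It accepts the trades with $s(r)\le\tau$, and for all such trades and all states it satisfies:

- *symmetry:* $\mathrm{Fee}(q,-r)=\mathrm{Fee}(q,r)$;
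- *safety and bounded overcharge:* $D(q,r)\le\mathrm{Fee}(q,r)\le\bar\rho\,D(q,r)$;
- *information incorporation:* $\mathrm{Pay}(q+r,r)\ge\mathrm{Pay}(q,r)$.

Such a fee is $C$-dominating in the sense of Chen et al. (2026a), so their Theorem 1 rules out arbitrage.

**Subsidy.** Let $\ell_i$ be the supremum, over finite trade histories, of payout minus revenue in outcome $i$. The *subsidy* is $\max_i\ell_i$. Its infimum over $(\tau,\bar\rho)$-markets is $B_d(\tau,\bar\rho)$.

**Curvature stability and SpanPM.** A $C^2$ cost function is *$\kappa$-stable* if

$$e^{-\kappa s(u)}\nabla^2C(q)\preceq\nabla^2C(q+u)\preceq e^{\kappa s(u)}\nabla^2C(q)\quad\text{for all }q,u.$$

Define

$$\omega^\pm(a)=\int_0^1(1-t)e^{\pm at}\,dt,\qquad \rho(a)=\omega^+(a)/\omega^-(a).$$

The function $\rho$ increases continuously from $1$ to $\infty$, and $\rho(a)=1+\frac23a+O(a^2)$. Let $A^\star\approx1.2564$ be the positive root of $e^A=1+2A$.

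We use the following results of Chen et al. (2026a, Section 3.4 and Theorem 2), whose proofs need only two derivatives. If $C$ is $\kappa$-stable and $a=\kappa s(r)$, then

$$\omega^-(a)\langle r,\nabla^2C(q)r\rangle\le D(q,r)\le\omega^+(a)\langle r,\nabla^2C(q)r\rangle. \tag{1}$$

SpanPM charges the right-hand side of (1). When $\kappa\tau\le A^\star$, it is a $(\tau,\rho(\kappa\tau))$-market and satisfies the trade-wise bound

$$\mathrm{Fee}(q,r)\le\rho(\kappa s(r))\,D(q,r). \tag{2}$$

We call any market of Definition 1 that satisfies (2) *$\kappa$-calibrated*.

**Softmax running example.** The cost $L^{-1}\ln\sum_ie^{Lq_i}$ has subsidy $(\ln d)/L$ from $q_0=0$. Chen et al. (2026a) certify it with $\kappa=2L$. A standard argument gives $\kappa=L$. Its Hessian form is $L\min_c\sum_i(p_q)_i(r_i-c)^2$, and a shift $u$ changes each price by a factor of at most $e^{Ls(u)}$. The benchmark to beat is therefore $(\ln d)/\kappa$.

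## 3 Cost Design under Realized-Span Calibration

**Overview.** We first construct a stable cost that is cheaper than softmax. We then show that no change of cost or symmetric fee improves on it. All proofs are in the appendices.

### 3.1 The Exponential-Race Cost

Let $\xi_1,\dots,\xi_d$ be independent exponential variables of mean one, and define

$$R_\kappa(q)=\mathbb E\max_i\,(q_i+\xi_i/\kappa)-1/\kappa .$$

Let $S$ be a random set containing each $i$ independently with probability $e^{\kappa(q_i-\max_kq_k)}$. It is never empty. Write $\bar v_S$ for the mean of a vector $v$ over $S$, and

$$\sigma_S^2(v)=\frac1{|S|-1}\sum_{i\in S}(v_i-\bar v_S)^2,$$

with $\sigma_S^2=0$ when $|S|=1$.

**Theorem 1 (Stability of the race).** *$R_\kappa$ is a $C^2$, $\kappa$-stable cost function. It satisfies $0\le R_\kappa(q)-\max_iq_i\le R_\kappa(0)=(H_d-1)/\kappa$, and*

$$\langle\nabla R_\kappa(q),v\rangle=\mathbb E\,\bar v_S,\qquad \langle v,\nabla^2R_\kappa(q)v\rangle=\kappa\,\mathbb E\,\sigma_S^2(v).$$

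Softmax measures risk by the variance of a payoff under the price. The race measures it by the sample variance over a random set of contenders. Stability reduces to a bound on how sample variances change when one observation is deleted.

### 3.2 Optimality and Uniqueness

**Theorem 2 (Exact subsidy of SpanPM's calibration).** *Let $\kappa,\tau>0$ and $\kappa\tau\le A^\star$.*

*(a) For $b\in\mathbb R^d$, a $\kappa$-calibrated market with $\ell_i\le b_i$ for all $i$ exists if and only if*

$$\mathbb E\max_i\,(\xi_i-\kappa b_i)\le1 .$$

*In that case, SpanPM on $R_\kappa$ with $q_0=-b$ is such a market.*

*(b) The least subsidy of a $\kappa$-calibrated market is $(H_d-1)/\kappa$. Every market attaining it has $C(q_0+z)-C(q_0)=R_\kappa(z)-R_\kappa(0)$ for all $z$.*

The lower bound assumes no second derivative and no symmetry among outcomes. A single cost function serves every feasible budget because of a stronger fact established in the proof: *$R_\kappa$ is the pointwise smallest $\kappa$-stable cost function above the maximum.*

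## 4 The Price of a Trade Cap

Theorem 2 holds fixed the calibration curve (2). We now drop it and allow any finite overcharge.

### 4.1 An Exact Formula

**Why a queue appears.** When a trader sells the same security repeatedly, its price tends to zero, and bounded overcharge makes the fee vanish too. Information incorporation then implies that a seller never pays, so the fee on a sale is at most its quoted value. By symmetry, the same bound holds for a purchase. Safety gives

$$C(q+\tau e_i)-C(q)\le2\tau\,(p_q)_i. \tag{3}$$

Integrating (3) yields a renewal inequality. To solve it, let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Let $N$ be independent of them, with $\Pr(N=n)=2^{-n-1}$ for $n\ge0$, and put

$$Y=U_1+\dots+U_N,\qquad \beta_d=\mathbb E\max(Y_1,\dots,Y_d)-\tfrac12,$$

where the $Y_i$ are independent copies of $Y$. By the Pollaczek–Khinchine formula, $Y$ is the stationary waiting time of a queue with unit service times and Poisson arrivals at rate $1/2$ (Asmussen, 2003).

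**Theorem 3 (Exact subsidy of a cap).** *For every $d\ge2$ and $\tau>0$,*

$$\inf_{\bar\rho<\infty}B_d(\tau,\bar\rho)=\tau\beta_d .$$

*Moreover, $\beta_d\ge\beta_2=17/48$, and as $d\to\infty$,*

$$\beta_d=\frac{H_d-\ln(2A^\star-1)}{A^\star}-\frac12+o(1).$$

Letting $\tau\to\infty$ gives an impossibility result. *No uncapped market has a safe symmetric fee, bounded overcharge, information incorporation and bounded loss.* The Bregman market gives up symmetry, SQPM gives up bounded overcharge, and SpanPM imposes a cap. With budget $B$, the supremum of feasible caps is $B/\beta_d\sim A^\star B/\ln d$.

The upper bound in Theorem 3 needs a new fee. We take the smallest symmetric majorant of the exposure that satisfies information incorporation at every point along the line of the trade. The main work is to show that this fee has bounded overcharge.

### 4.2 The Full Trade-off

**Theorem 4 (Subsidy, cap and overcharge).** *Let $\bar\rho>1$ and $A=\min\{A^\star,\rho^{-1}(\bar\rho)\}$. Then*

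$$\frac{H_d-1}{A}-2\ \le\ \frac{B_d(\tau,\bar\rho)}{\tau}\ \le\ \frac{H_d-1}{A},$$

*and SpanPM on $R_{A/\tau}$ achieves the upper bound.*

Thus the function $\rho$ and the constant $A^\star$ are both intrinsic to symmetric fees. Tolerating more overcharge lowers the coefficient of $\ln d$ until

$$\bar\rho=\rho(A^\star)=\frac{2A^\star+1}{2A^\star-1}\approx2.32,$$

and it has no effect on that coefficient afterwards.

## 5 Price Discovery Dynamics

The convergence theorem for SpanPM assumes three derivatives. The race has only two: for $d=2$, its curvature is a Laplace density. Its Hessian is Lipschitz, however, and this suffices.

**Proposition 1 (Price discovery on the race).** *Run SpanPM on $R_\kappa$ with $\kappa\tau\le A^\star$. If successive traders share a belief $\mu$ with full support and maximize expected profit, then the prices satisfy $p_t\to\mu$ and $\|p_{t+1}-\mu\|=O(\|p_t-\mu\|^2)$.*

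## 6 Comparison

The table evaluates the subsidy formulas at the setting used by Chen et al. (2026a), namely $\tau=0.15$ and $\kappa=6$. All three rows satisfy the same guarantee (2).

| Cost function | $d=2$ | $d=5$ | $d=10$ | $d=20$ |
|---|---|---|---|---|
| Softmax, $L=3$ (their choice) | 0.231 | 0.536 | 0.768 | 0.999 |
| Softmax, $L=6$ | 0.116 | 0.268 | 0.384 | 0.499 |
| Race (optimal) | 0.083 | 0.214 | 0.321 | 0.433 |

At the largest cap, $\kappa\tau=A^\star$, SpanPM on the race is also close to the floor of Theorem 3. For $d=2$, it needs $0.398\tau$ against a floor of $0.354\tau$. As $d\to\infty$, the gap tends to approximately $0.034\tau$.

## 7 Related Work

The closest work is Chen et al. (2026a), from which we take the fees, the stability condition, $\rho$ and $A^\star$. It proves no lower bound on the subsidy. Chen and Pennock (2007) and Abernethy et al. (2013) bound the loss from below in terms of market depth, an absolute bound on curvature. Our hypotheses concern fees, and they constrain relative changes in curvature. Moallemi et al. (2026) optimize how losses are distributed across prices in binary markets. Chen et al. (2026b) recover seed capital through direction-conditioned fees, which fall outside Definition 1.

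Curvature stability is a form of generalized self-concordance (Bach, 2010; Sun and Tran-Dinh, 2019). Samakhoana and Grimmer (2025) study the best approximation of the maximum under a different constraint, a Lipschitz gradient. They show that softmax is nearly but not exactly optimal, and they solve the cases $d=2,3$. Under curvature stability, Theorem 2 gives the exact optimizer in every dimension.

The price map of the race is not new. It is the permute-and-flip rule of McKenna and Sheldon (2020), which Ding et al. (2021) identified with a noisy maximum under exponential noise. McKenna and Sheldon derive it by making one-coordinate privacy constraints tight, and they prove Pareto optimality of its selection error on a lattice. Our lower bound is tight in the same coordinates. To our knowledge, the Hessian stability and pointwise minimality of its potential are new. Lemma 2 is in the spirit of index arguments for search (Weitzman, 1979; Dumitriu et al., 2003), and the fee in Appendix C uses the Lipschitz envelope of McShane (1934).

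## 8 Conclusion

Symmetric quotes with bounded overcharge have an exact capital cost. An exponential race determines it under SpanPM's calibration, and a half-loaded queue determines it under a cap alone. After softmax is replaced by the race, SpanPM is exactly optimal in the first regime and nearly optimal in the second.

## Limitations

We treat finitely many outcomes, a fixed cost function, and fees that depend only on the state and the trade. For fixed $(\tau,\bar\rho)$, Theorem 4 leaves an additive gap, which matters for small $d$. The overcharge of the construction in Theorem 3 is finite, but our bound on it diverges as the subsidy approaches the infimum. We do not optimize depth: at equal subsidy, the binary race is shallower than softmax at even odds. The softmax-specific response solver of Chen et al. (2026a) does not apply directly to the race, and we report no experiments.

## References

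- J. Abernethy, Y. Chen, J. W. Vaughan. 2013. Efficient market making via convex optimization, and a connection to online learning. *ACM Trans. Economics and Computation*.
- S. Asmussen. 2003. *Applied Probability and Queues*, 2nd ed. Springer.
- F. Bach. 2010. Self-concordant analysis for logistic regression. *Electronic J. Statistics*.
- Yankai Chen, R. Magauin, B. He, A. Aimoldin, S. Song, B. Xiao, Z. Iklassov, X. Liu. 2026a. Trade-adaptive aggregation of probabilistic financial forecasts. arXiv:2609.14042.
- Yankai Chen, B. He, Z. Xie, et al. 2026b. Prediction-market seed capital recovery from noise-dominant flow. arXiv:2609.14038.
- Yiling Chen, D. Pennock. 2007. A utility framework for bounded-loss market makers. *UAI*.
- Z. Ding, D. Kifer, et al. 2021. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260.
- I. Dumitriu, P. Tetali, P. Winkler. 2003. On playing golf with two balls. *SIAM J. Discrete Mathematics*.
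- R. Hanson. 2003. Combinatorial information market design. *Information Systems Frontiers*.
- R. McKenna, D. Sheldon. 2020. Permute-and-flip: a new mechanism for differentially private selection. *NeurIPS*.
- E. J. McShane. 1934. Extension of range of functions. *Bulletin of the AMS*.
- C. Moallemi, D. Robinson, B. Zhu. 2026. Uniform-loss automated market making for prediction markets. arXiv:2607.17428.
- E. Nueve, B. Waggoner. 2025. Smooth quadratic prediction markets.
- T. Samakhoana, B. Grimmer. 2025. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825.
- T. Sun, Q. Tran-Dinh. 2019. Generalized self-concordant functions: a recipe for Newton-type methods. *Mathematical Programming*.
- M. Weitzman. 1979. Optimal search for the best alternative. *Econometrica*.

## Appendix A. Additional Preliminaries

**Lemma 1 (Normalization).** *In a $(\tau,\bar\rho)$-market,*

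$$\ell_i=\sup_q\{(q-q_0)_i-C(q)+C(q_0)\}.$$

*Hence, if $\ell\le b$, the cost $\tilde C(z)=C(q_0+b+z)-C(q_0)$ satisfies $\tilde C\ge\max$ and $\tilde C(-b)=0$. Conversely, if $C\ge\max$, then $\ell_i\le C(q_0)-(q_0)_i$.*

*Proof.* By safety, a history ending at $q$ earns at least $C(q)-C(q_0)$. For the reverse bound, reach $q$ by $n$ equal trades, which are admissible for large $n$. Convexity gives $D(q',r)\le\langle p_{q'+r}-p_{q'},r\rangle$. The excess revenue is therefore at most $\bar\rho\langle p_q-p_{q_0},q-q_0\rangle/n$, which tends to zero. The other claims follow by substitution. ∎

In the lower bounds we replace $C$ by $\tilde C$ and shift the fee accordingly. A market with finite subsidy $B$ then has $C\ge\max$ and $C(0)=B$.

**Sections.** For $C\ge\max$, let $C_{-i}(q)=\inf_xC(q+xe_i)$, which does not depend on $q_i$. The *section* at $(q,i)$ is

$$f(x)=C(q+xe_i)-C_{-i}(q).$$

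It is nonnegative, nondecreasing, convex and $C^1$. Both $f$ and $f'$ tend to zero at $-\infty$.

**Lemma 2 (Comparison).** *Let $C\ge\max$ be a cost function.*

*(a) Let $\theta\in(0,1)$ and let $V\ge0$ be a bounded random variable. Suppose that for all $q$ and $i$,*

$$C(q)\ge(1-\theta)\,C_{-i}(q)+\theta\,\mathbb E\,C(q+Ve_i). \tag{4}$$

*Let $Z_1,\dots,Z_d$ be independent, each a sum of $n$ independent copies of $V$ with probability $(1-\theta)\theta^n$. Then $C(q)\ge Q(q):=\mathbb E\max_i(q_i+Z_i)-\mathbb EZ_1$.*

*(b) If every section satisfies $f'\le\kappa f$, then $C\ge R_\kappa$.*

*Proof.* (a) We induct on $d$, over all nondecreasing, translation-invariant functions above the maximum. For $d=1$, condition (4) is omitted and the claim is $C\ge\max$.

The function $C_{-i}$ belongs to this class in $d-1$ variables. It inherits (4) for each $j\ne i$: bound the right side from below using $C\ge C_{-i}$, then take the infimum over $q_i$ on the left. Thus $C_{-i}\ge Q_{-i}$, where $Q_{-i}$ is $Q$ with coordinate $i$ omitted.

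Given $q$, let $i$ be a smallest coordinate. With probability $1-\theta$, the sum $Z_i$ is empty, and coordinate $i$ does not affect the maximum. Otherwise, $Z_i$ is distributed as $V$ plus an independent copy of $Z_i$. Hence $Q$ satisfies (4) with equality at $(q,i)$, and

$$(C-Q)(q)\ge\theta\,\mathbb E\,(C-Q)(q+Ve_i)\ge\theta\inf(C-Q).$$

The infimum is at least $-\mathbb E\max_iZ_i$, so it is finite. It is therefore nonnegative.

(b) For $h>0$ we have $f(0)\ge e^{-\kappa h}f(h)$. This is (4) with $V=h$ and $\theta=e^{-\kappa h}$. Then $Z_i$ has the law of $h\lfloor\xi_i/(\kappa h)\rfloor$. Let $h\to0$. ∎

**Lemma 3 (Consequence of symmetry).** *Let $C\ge\max$, and suppose that $D(q,te_i)\le\lambda D(q,-te_i)$ for all $q$, where $t>0$. Let $f$ be a section in direction $i$, and let $G=f$ or $G=f-f(\cdot-h)$ with $h>0$. Then, for all $x$,*

$$\int_0^t(t-w)\,G(x+w)\,dw\le\lambda\int_0^t(t-w)\,G(x-w)\,dw. \tag{5}$$

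*Proof.* The hypothesis at $q+ye_i$ reads

$$\int_0^t[f'(y+u)-f'(y)]\,du\le\lambda\int_0^t[f'(y)-f'(y-u)]\,du .$$

Integrate over $y\le x$. Since $f'(-\infty)=0$, the two brackets become $\int_0^uf'(x+w)\,dw$ and $\int_0^uf'(x-w)\,dw$. This proves (5) with $f'$ in place of $G$. Integrate once more, over $(-\infty,x]$ or over $[x-h,x]$. ∎

## Appendix B. Proofs for Cost Design

### B.1 Proof of Theorem 1

Since $R_\kappa(q)=R_1(\kappa q)/\kappa$, take $\kappa=1$ and write $R=R_1$. Convexity, monotonicity and translation invariance are inherited from the maximum. The value bounds follow from $\mathbb E\xi_i=1$ and $\mathbb E\max_i\xi_i=H_d$.

Ties have probability zero, so $R$ is differentiable, and $\partial_iR$ is the probability that $i$ wins the race. Realize $S$ as $\{i:q_i+\xi_i>\max_kq_k\}$. By memorylessness, the winner is uniform on $S$ given $S$. Thus $\langle\nabla R,v\rangle=\mathbb E\bar v_S$.

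**A differentiation rule.** For any set function $g$, the expectation $\mathbb Eg(S)$ is continuous in $q$. On the closed cell where $q_k$ is maximal, we have $k\in S$, and $\mathbb Eg(S)$ is multilinear in the numbers $e^{q_j-q_k}$, $j\ne k$. Its derivative in direction $u$ within that cell is therefore

$$\partial_u\mathbb Eg(S)=\mathbb E\sum_{j\in S\setminus k}(u_j-u_k)\,[g(S)-g(S\setminus j)]. \tag{6}$$

Write $n=|S|$ and $\delta_j=v_j-\bar v_S$. For $n\ge2$ we have $\bar v_S-\bar v_{S\setminus j}=\delta_j/(n-1)$. Since $\sum_{j\in S}\delta_j=0$, formula (6) shows that $\partial_u\langle\nabla R,v\rangle$ is the expected sample covariance of $u$ and $v$ on $S$. This expression is continuous across cells. Hence $R$ is $C^2$ and has the stated Hessian.

**Stability.** Apply (6) to $g(S)=\sigma_S^2(v)$, and put $c_j=g(S)-g(S\setminus j)$. We claim that, for every $S\ni k$,

$$\Big|\sum_{j\in S\setminus k}(u_j-u_k)\,c_j\Big|\le s(u)\,g(S). \tag{7}$$

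For $n=1$ the sum is empty. For $n=2$ it has one term, with $c_j=g(S)$. Now let $n\ge3$ and $W=\sum_{j\in S}\delta_j^2=(n-1)g(S)$. Deleting $j$ lowers the centered sum of squares by $n\delta_j^2/(n-1)$, so

$$c_j=\frac{n\delta_j^2-W}{(n-1)(n-2)},\qquad\sum_{j\in S}c_j=0 .$$

Consequently, the left side of (7) is at most $s(u)\sum_{j\in J}c_j$, where $J=\{j\in S:c_j>0\}$. If $|J|\le1$, this sum is at most $g(S)$, because $g\ge0$. If $|J|\ge2$, then

$$\sum_{j\in J}c_j\le\frac{nW-2W}{(n-1)(n-2)}=g(S).$$

This proves (7). Taking expectations gives

$$|\partial_u\langle v,\nabla^2R\,v\rangle|\le s(u)\,\langle v,\nabla^2R\,v\rangle$$

in every cell. The segment from $q$ to $q+u$ splits into finitely many pieces, each contained in a cell. Integrating along it proves stability. ∎

### B.2 Proof of Theorem 2

**Lower bound.** Normalize so that $C\ge\max$ and $C(-b)=0$. For $0<t\le\tau$, safety, symmetry and (2) give

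$$D(q,te_i)\le\mathrm{Fee}(q,te_i)=\mathrm{Fee}(q,-te_i)\le\rho(\kappa t)\,D(q,-te_i).$$

So (5) holds with $\lambda=1+\frac23\kappa t+O(t^2)$. Its two integrals equal $\frac{t^2}2G(x)\pm\frac{t^3}6G'(x)+o(t^3)$. Letting $t\to0$ gives $G'\le\kappa G$. The two choices of $G$ show that

$$\kappa f-f'\ \text{ is nonnegative and nondecreasing.} \tag{8}$$

Lemma 2(b) yields $C\ge R_\kappa$. In particular $R_\kappa(-b)\le0$, which is the condition in (a). By (1), the same argument applies to every $\kappa$-stable $C\ge\max$, which proves pointwise minimality.

**Attainment.** By Theorem 1, SpanPM on $R_\kappa$ is $\kappa$-calibrated. From $q_0=-b$, Lemma 1 gives $\ell_i\le R_\kappa(-b)+b_i\le b_i$. This proves (a). Taking $b$ constant gives the value in (b).

**Uniqueness.** A normalized optimal market has $C\ge R_\kappa$ and $C(0)=R_\kappa(0)$. Suppose that $C(q)=R_\kappa(q)$ and $q_i\le\max_{k\ne i}q_k$. We show that equality persists when $q_i$ is lowered.

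Let $f$ and $f_R$ be the sections of $C$ and $R_\kappa$ at $(q,i)$. Put $M=\max_{k\ne i}(q_k+\xi_k/\kappa)$, so that $M\ge q_i$. For $x\le0$,

$$f_R(x)=\mathbb E\,(q_i+x+\xi_i/\kappa-M)_+=e^{\kappa x}f_R(0).$$

The gradients of $C$ and $R_\kappa$ agree at $q$, since $q$ minimizes their difference. Also $f(0)\le f_R(0)$, since $C_{-i}\ge(R_\kappa)_{-i}$. By (8),

$$f'(0)=f_R'(0)=\kappa f_R(0)\ge\kappa f(0)\ge f'(0).$$

Equality holds throughout, so $C_{-i}(q)=(R_\kappa)_{-i}(q)$, and (8) forces $f'=\kappa f$ on $(-\infty,0]$. Hence $C(q+xe_i)=R_\kappa(q+xe_i)$ for all $x\le0$.

Every state with maximum zero is reached from $0$ by keeping one coordinate fixed and lowering the others in turn. Translation invariance now gives $C=R_\kappa$. ∎

## Appendix C. Proofs for the Trade Cap

Rescaling states, trades and payments reduces Theorems 3 and 4 to $\tau=1$.

### C.1 Lower Bound in Theorem 3

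Normalize so that $C\ge\max$ and $C(0)=B$. Convexity and monotonicity give $0\le D(q,-e_i)\le(p_q)_i$. Therefore $|\mathrm{Pay}(q,-e_i)|\le(1+\bar\rho)(p_q)_i$.

The sequence $\mathrm{Pay}(q-ne_i,-e_i)$ is nondecreasing in $n$ by information incorporation. It tends to zero because $f'(-\infty)=0$. So $\mathrm{Pay}(q,-e_i)\le0$, and

$$D(q,e_i)\le\mathrm{Fee}(q,e_i)=\mathrm{Fee}(q,-e_i)\le(p_q)_i .$$

This is (3). For a section, it says $f(x+1)-f(x)\le2f'(x)$. Integrating over $x\le0$ gives $\int_0^1f\le2f(0)$, which is (4) with $\theta=1/2$ and $V$ uniform on $[0,1]$. Since $\mathbb EY=1/2$, Lemma 2(a) gives $B\ge\beta_d$.

### C.2 Upper Bound in Theorem 3

**The cost.** Fix $\varepsilon\in(0,1]$. Let $Z_i=Y_i+\varepsilon\xi_i$, with all variables independent, and set

$$C(q)=\mathbb E\max_i(q_i+Z_i)-\mathbb EZ_1=\mathbb E\,R_{1/\varepsilon}\big(q+(Y_1,\dots,Y_d)\big)-\tfrac12 .$$

By Theorem 1, $C$ is a $C^2$, $(1/\varepsilon)$-stable cost function. It satisfies $C\ge\max$ and $C(0)\le\beta_d+\varepsilon(H_d-1)$. By Lemma 1, it suffices to equip $C$ with a fee satisfying Definition 1 for some finite $\bar\rho$, start at $q_0=0$, and let $\varepsilon\to0$.

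**Tail estimates.** Let $T_0(z)=\Pr(Y>z)$. It equals $1$ for $z<0$, and conditioning on whether $N=0$ gives

$$T_0(z)=\tfrac12\int_0^1T_0(z-u)\,du\qquad(z\ge0). \tag{9}$$

Let $T(z)=\Pr(Z_1>z)$, and let $\nu$ be the density of $Z_1$, taken to vanish on $(-\infty,0]$. We claim that

$$\int_0^1T(z-u)\,du\le2T(z),\qquad T(z-a)\le e^{a/\varepsilon}T(z)\ \ (a\ge0),\qquad T(z)\le2\nu(z)\ \ (z>0). \tag{10}$$

The first inequality holds for $T_0$ at every $z$, and it survives convolution. The second follows from $T(z)=\mathbb E\min\{1,e^{-(z-Y)/\varepsilon}\}$.

For the third, (9) gives $T_0(z)\le\frac12T_0(z-1)$ for $z\ge0$. It also shows that $Y$ has an atom $1/2$ at zero and, on $z>0$, the density

$$\nu_0(z)=\tfrac12[T_0(z-1)-T_0(z)]\ge\tfrac12T_0(z).$$

Now compare the following expressions term by term:

$$\nu(z)=\frac{e^{-z/\varepsilon}}{2\varepsilon}+\int_0^z\nu_0(z-a)\frac{e^{-a/\varepsilon}}\varepsilon\,da,\qquad T(z)=e^{-z/\varepsilon}+\int_0^zT_0(z-a)\frac{e^{-a/\varepsilon}}\varepsilon\,da .$$

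**Lemma 4 (Exposure along a line).** *Let $s(r)\le1$, $\phi(x)=C(q+xr)$ and $\Lambda=e^{1/\varepsilon}$. For all $x\le y$,*

$$D(q+yr,r)\le\phi'(y)-\phi'(x)+2\Lambda\,\phi''(x).$$

*Proof.* The function $\phi'$ is the expected slope of the upper envelope of the random lines $x\mapsto q_k+Z_k+xr_k$. Almost surely, no two lines coincide and no three meet at a point. The slope jumps when a steeper line takes the lead, and we attribute the jump to that line.

Fix $j$ and condition on $(Z_k)_{k\ne j}$. Define

$$\eta(x)=\max_{k\ne j}(q_k+Z_k+xr_k)-q_j-xr_j,\qquad v(x)=\max\{0,-\eta'(x+)\}.$$

The function $\eta$ is convex and piecewise linear, so $v$ is nonincreasing, with values in $[0,1]$. Line $j$ takes the lead at $x$ when $\eta(x)=Z_j$ and $v(x)>0$, and the slope then jumps by $v(x)$. The time of this event has density $\nu(\eta(x))v(x)$. Writing $\psi_j(x)=\nu(\eta(x))v(x)^2$, we obtain

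$$\phi'(y)-\phi'(x)=\sum_j\mathbb E\int_x^y\psi_j. \tag{11}$$

We claim that, for each realization of the conditioning and all $x\le y$,

$$\int_0^1\Big(\int_y^{y+t}\psi_j\Big)dt\le\int_x^y\psi_j+2\Lambda\,\psi_j(x). \tag{12}$$

If $v(y)=0$ or $\eta(y)\le0$, then $\psi_j$ vanishes after $y$, and (12) is immediate. Otherwise, put $v_0=v(y)$ and $z_0=\eta(y)>0$. Then $v(x)\ge v_0$ and $\eta(x)\ge z_0$.

After $y$ we have $v\le v_0$, so $\int_y^{y+t}\psi_j\le v_0[T(z_0-tv_0)-T(z_0)]$. Let $\theta=\min\{1,\Lambda v_0\}$. The first two inequalities in (10), together with $v_0\le1$ and $e^{v_0/\varepsilon}-1\le\Lambda v_0$, show that the left side of (12) is at most $v_0\theta\,T(z_0)$.

Before $y$ we have $v\ge v_0$, so

$$\int_x^y\psi_j\ge v_0[T(z_0)-T(\eta(x))]\ge v_0\theta\,[T(z_0)-T(\eta(x))].$$

Subtracting, and using the third inequality in (10), leaves at most

$$v_0\theta\,T(\eta(x))\le\Lambda\,v(x)^2\cdot2\nu(\eta(x))=2\Lambda\,\psi_j(x).$$

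This proves (12).

Take expectations in (12) and sum over $j$. By (11), the left side becomes $\int_0^1[\phi'(y+t)-\phi'(y)]\,dt=D(q+yr,r)$. Also $\sum_j\mathbb E\psi_j(x)=\phi''(x)$ for almost every $x$. Continuity extends the resulting inequality to all $x\le y$. ∎

**The fee.** For $s(r)\le1$, define

$$\mathrm{Fee}(q,r)=\sup_{y\in\mathbb R}\Big\{\max\{D(q+yr,r),\,D(q+yr,-r)\}-\big|\langle p_{q+yr}-p_q,r\rangle\big|\Big\}.$$

Replacing $y$ by $-y$ shows that it is symmetric, and $y=0$ shows that it is safe.

To bound it, use Lemma 4 with $x=0$. For $y\ge0$,

$$D(q+yr,r)-|\phi'(y)-\phi'(0)|\le2\Lambda\phi''(0).$$

For $y<0$, convexity gives $D(q+yr,r)\le\phi'(y+1)-\phi'(y)\le\phi'(1)-\phi'(y)$. The same difference is then at most $\phi'(1)-\phi'(0)$, which is at most $\Lambda\phi''(0)$ by stability. Applying both bounds to $-r$ handles the other term of the maximum. With (1), we conclude that

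$$\mathrm{Fee}(q,r)\le2\Lambda\,\phi''(0)\le\frac{2\Lambda}{\omega^-(1/\varepsilon)}\,D(q,r).$$

Finally, the suprema defining $\mathrm{Fee}(q,r)$ and $\mathrm{Fee}(q+r,r)$ run over the same line. The triangle inequality gives $\mathrm{Fee}(q,r)-\mathrm{Fee}(q+r,r)\le\langle p_{q+r}-p_q,r\rangle$, which is information incorporation. This proves $\inf_{\bar\rho}B_d(1,\bar\rho)=\beta_d$.

### C.3 Values of $\beta_d$

**Two outcomes.** Let $F(x)=\mathbb E(x+Y_1-Y_2)_+$. Then $\beta_2=F(0)$ and $F(x)=x+F(-x)$. For $x\le0$, conditioning on whether the sum $Y_1$ is empty gives $2F(x)=\int_x^{x+1}F$. On $(-1,0)$, it follows that

$$2F'(x)=x+1+F(-1-x)-F(x).$$

Separating even and odd parts about $-1/2$ yields $F(y-\frac12)=c+y/4+y^2/8$ for $|y|\le1/2$. The integral identity at $x=-1$ gives $c=19/96$, so $F(0)=17/48$. Clearly $\beta_d$ is nondecreasing in $d$.

**A uniform bound.** The function $h(z)=e^{-A^\star(z+1)}$ solves (9), because $e^{A^\star}-1=2A^\star$. It is at most $T_0$ on $[-1,0)$. The finite number $m=\inf_{z\ge-1}(T_0-h)$ therefore satisfies $m\ge\min\{0,m/2\}$, so $m\ge0$. Thus $Y$ stochastically dominates $\xi_1/A^\star-1$, and

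$$\beta_d\ge H_d/A^\star-3/2. \tag{13}$$

**Asymptotics.** Write $A=A^\star$. After multiplication by $e^{Az}$, equation (9) becomes a renewal equation with step density $\frac12e^{Au}$ and forcing term $\frac12(1-z)e^{Az}$, both supported on $[0,1]$. The key renewal theorem (Asmussen, 2003) gives the Cramér–Lundberg limit

$$e^{Az}T_0(z)\to\frac{\int_0^1(1-u)e^{Au}\,du}{\int_0^1ue^{Au}\,du}=\frac{1/A}{2-1/A}=\frac1{2A-1}.$$

For each $\delta>0$, the tail $T_0$ eventually lies between the tails of $(\xi_1-\ln(2A-1))/A\pm\delta$. Insert these bounds in $\mathbb E\max_iY_i=\int_0^\infty[1-(1-T_0)^d]$. On any bounded interval, all three integrands tend to one as $d\to\infty$. Hence $\mathbb E\max_iY_i=(H_d-\ln(2A-1))/A+o(1)$. This completes the proof of Theorem 3. ∎

### C.4 Proof of Theorem 4

The upper bound follows from Theorem 2 with $\kappa=A$. If $A=A^\star$, the lower bound follows from Theorem 3 and (13).

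Otherwise $\bar\rho=\rho(A)$. Normalize so that $C\ge\max$ and $C(0)=B$. Symmetry and bounded overcharge give $D(q,e_i)\le\bar\rho\,D(q,-e_i)$. By Lemma 3, every section satisfies $\int_{-1}^1k(w)f(x+w)\,dw\le0$, where

$$k(w)=1-w\ \text{ on }[0,1],\qquad k(w)=-\bar\rho\,(1+w)\ \text{ on }[-1,0).$$

We have $\int_{-1}^1k(w)e^{Aw}\,dw=\omega^+(A)-\bar\rho\,\omega^-(A)=0$, and $k$ changes sign once. Therefore

$$K(w)=e^{-Aw}\int_w^1k(u)e^{Au}\,du$$

is nonnegative on $[-1,1]$ and vanishes at both ends. Since $K'+AK=-k$, integration by parts gives

$$\int_{-1}^1K(w)\,(f'-Af)(x+w)\,dw=\int_{-1}^1k(w)f(x+w)\,dw\le0 .$$

Let $X$ have independent coordinates with density proportional to $K$, and put $\bar C(q)=\mathbb EC(q+X)-\mathbb EX_1$. This is a cost function with $\bar C\ge\max$, and dominated convergence gives $\bar C_{-i}(q)=\mathbb EC_{-i}(q+X)-\mathbb EX_1$. Conditioning on the coordinates of $X$ other than $i$, the last display shows that every section $\bar f$ of $\bar C$ satisfies $\bar f'\le A\bar f$. By Lemma 2(b) and $|X_i|\le1$,

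$$(H_d-1)/A=R_A(0)\le\bar C(0)\le C(0)+2=B+2 .\qquad∎$$

## Appendix D. Proof for Price Discovery Dynamics

We adapt the argument of Chen et al. (2026a, Theorem 4) to prove Proposition 1. Take states and trades in $\mathbf 1^\perp$. By Theorem 1, the Hessian of $R_\kappa$ is bounded, and stability then makes it Lipschitz. It is positive definite on $\mathbf 1^\perp$, because $S$ contains all outcomes with positive probability.

The potential $\Phi(q)=R_\kappa(q)-\langle\mu,q\rangle$ is at least $s(q)\min_i\mu_i$. It is thus coercive and strictly convex on $\mathbf 1^\perp$, with a unique minimizer $q^\star$. Write $g=p_q-\mu$. A best response $r$ minimizes $m(r)=\langle g,r\rangle+\mathrm{Fee}(q,r)$ under the cap. For a small fixed $\delta>0$, the trade $-\delta g$ is admissible at every state, and safety gives

$$\Phi(q+r)-\Phi(q)\le m(r)\le m(-\delta g)\le-\tfrac\delta2\|g\|^2 .$$

Hence $g_t\to0$. The states stay bounded, so $q_t\to q^\star$.

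Near $q^\star$, write $H=\nabla^2R_\kappa(q)$. Combining $m(r)\le0$ with $\mathrm{Fee}(q,r)\ge\frac12\langle r,Hr\rangle$ gives $\|r\|=O(\|g\|)$, so the cap is inactive. If $r=0$, then $g=0$ by the display above. Otherwise, the remainder $(\omega^+(\kappa s(r))-\frac12)\langle r,Hr\rangle$ has local Lipschitz constant $O(\|r\|^2)$, so optimality gives $\|g+Hr\|=O(\|r\|^2)$. Since the Hessian is Lipschitz,

$$p_{q+r}-\mu=g+Hr+O(\|r\|^2)=O(\|g\|^2).\qquad∎$$
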